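\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Env}{\mathfrak E}
\newcommand{\pc}{p_{\rm crit}}
\newcommand{\lf}{\underline f}
\newcommand{\uh}{\overline h}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries One-sided certification with first-order observations:\\
four-point conditions up to the strict-improvement threshold,
NP-hardness beyond it}
\author{Claude}
\date{Autonomous unpublished manuscript}

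\begin{document}
\emergencystretch=2em
\maketitle

\begin{abstract}
Bounja, Achchab and Sakat computed the worst-case target loss of a surrogate
near-minimizer under a one-sided comparison on the selected set. They also
found the selection tolerance at which curvature stops improving the general
bound. We determine how far their exact analysis extends when finitely many
values and gradients of the two objectives are observed. Both objectives are
$\mu$-strongly convex and $L$-smooth, with $\mu<L$. We assume that the
surrogate minimizer is known, that the lower target level is certified by a
quadratic minorant of curvature $\mu$, and that this level lies strictly
between the surrogate minimum and the selection level. Their threshold then
separates two complexity regimes. Up to and including it, observations are
consistent with the comparison whenever every four of them are, and the best
certificate given the observations can be computed to any precision in
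polynomial time. For every fixed choice of parameters beyond it, consistency
in dimension $n$ requires conditions on $\Theta(n)$ observations at a time, and
$k$-point conditions on bounded data have worst-case budget error
$\Theta(1/k)$. For rational parameters and unrestricted dimension, computing
the best certificate is then NP-hard, even for consistent data and
inverse-polynomial accuracy.
\end{abstract}

\section{Introduction}

Consider a target $F$ and a surrogate $\widetilde F$ on $\R^n$, both
$\mu$-strongly convex and $L$-smooth, with $0<\mu<L$. A level
$\ell\le F^\star$ has been certified, the surrogate minimum is $m=\ell-c$, and
a point is \emph{selected} if its surrogate value is at most $m+\varepsilon$.
In terms of $f=F-\ell$ and $h=\widetilde F-m$, the one-sided comparison of
Bounja, Achchab and Sakat \cite{BAS} with budget $d$ reads
\begin{equation}\label{eq:comparison}
f(x)\le d+(h(x)-c)_+\qquad\text{whenever }h(x)\le\varepsilon .
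\end{equation}
We take $0<c<\varepsilon$ throughout, and put $p=\varepsilon-c$ and
$\rho=\mu/L$. The comparison is feasible exactly when $d\ge\rho c$, and it
gives $f\le d+p$ on the selected set. The exact worst case is computed in
\cite{BAS}. For $\ell=F^\star$ it is smaller than $d+p$ precisely when $p$ is
below an explicit threshold $\pc(d)$.

Since that worst case is attained, a better certificate requires more
information, and \cite{BAS} closes by pointing to additional observations. We
therefore add finitely many values and gradients of the two objectives, taken
at arbitrary points. As in \cite{BAS}, the comparison is prior information. We
assume that the surrogate minimizer is known, and that $\ell$ comes with a
minorant $F\ge\ell+\frac\mu2\|\cdot-w\|^2$. A gradient evaluation at any point
$x$ supplies such a level, with $w=x-\nabla F(x)/\mu$. We ask which
observations are consistent with \eqref{eq:comparison}, and what is the best
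bound they imply at a selected point. We call this bound the
\emph{conditional envelope}.

Both answers change at $\pc(d)$. If $p\le\pc(d)$, then observations are
consistent whenever every four of them are, in every dimension
(Theorem~\ref{thm:four}). Three do not suffice when $d>\rho c$
(Proposition~\ref{prop:three}). For fixed rational parameters, consistency is
decidable and the conditional envelope is computable in polynomial time
(Theorem~\ref{thm:poly}).

All of this fails for \emph{every} choice of parameters with $p>\pc(d)$. In
dimension $n$ one must test $\Theta(n)$ observations together. On bounded
data, testing $k$ at a time leaves a worst-case budget error of exact order
$1/k$ (Theorem~\ref{thm:order}). For fixed rational parameters and
unrestricted dimension, it is NP-hard to decide whether consistent
observations improve the general bound $d+p$ at all
(Theorem~\ref{thm:hard}). With the values $(\mu,L,c,d)=(1,4,1,\frac14)$ used as
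an example in \cite{BAS}, the problem is thus polynomial for rational
$\varepsilon\in(1,6]$ and NP-hard for each rational $\varepsilon>6$.

\paragraph{Relation to previous work.}
From \cite{BAS} we use the threshold, the strict bound below it, and the
one-dimensional extremizers. That paper uses evaluations to validate a budget,
but does not condition its envelope on them. For a single smooth strongly
convex function, Taylor, Hendrickx and Glineur \cite{THG} proved that two-point
conditions characterize consistent data, which makes the performance
estimation method of \cite{DT14} exact. The explicit interpolants that we use
are standard; see \cite{ALM,DT22}. Interpolation by smooth strongly convex sets
is studied in \cite{LG}, and failures of natural pairwise conditions for
intersections of operator classes appear in \cite{RTBG}. Here each function
separately obeys two-point conditions, and the difficulty lies in their
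coupling. Our lower bounds pass through angles between polyhedral cones, whose
computation was shown to be NP-hard by Barbarino, Gillis and Sossa \cite{BGS}.
We need a prescribed angle and a gap, so we give a direct reduction from the
Motzkin--Straus theorem \cite{MS}. The $O(1/k)$ estimate uses Maurey's sampling
argument \cite{Pisier}. To our knowledge, the four-point theorem and the
transition at $\pc$ are new.

Section~\ref{sec:information} sets up the model, and Section~\ref{sec:four}
treats $p\le\pc$. Section~\ref{sec:contact} contains the construction for
$p>\pc$, from which Sections~\ref{sec:order}--\ref{sec:hard} derive the lower
bounds.

\section{Observed one-sided information}\label{sec:information}

Fix parameters $0<\mu<L$, $0<c<\varepsilon$ and $d\ge\rho c$, and set
\[
M:=L-\mu,\qquad E:=d+p,\qquad R:=\sqrt{2\varepsilon/\mu},\qquad
\B:=\{x:\|x\|\le R\}.
\]
Positive constants $C,\gamma_0,\gamma_1,\dots$ depend only on these parameters,
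never on the dimension. Let $\F$ be the class of $\mu$-strongly convex
functions with $L$-Lipschitz gradient. A \emph{pair} consists of $f,h\in\F$
with $f\ge0$ and $\min h=h(0)=0$. Its selected set lies in $\B$, and its
selected discrepancy is
\[
\delta(f,h):=\max_{h(x)\le\varepsilon}\bigl\{f(x)-(h(x)-c)_+\bigr\}.
\]
Two functions $(f,h)$ are \emph{safe at $x$} if $h(x)>\varepsilon$ or
$f(x)\le d+(h(x)-c)_+$. This property persists when $f(x)$ decreases or $h(x)$
increases. A pair is \emph{admissible} if it is safe everywhere, that is, if
$\delta(f,h)\le d$.

\subsection{Records and the conditional envelope}

A \emph{jet} $J=(x,g,\phi)$ specifies a point, a gradient and a value. A
\emph{record} $\D$ consists of a point $w$ and two finite lists of jets, the
target observations and the surrogate observations. A pair \emph{fits} $\D$ if
$f\ge\frac\mu2\|\cdot-w\|^2$ and $f$ and $h$ have the listed jets. The record is
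\emph{consistent} if some admissible pair fits it. It is \emph{$k$-consistent}
if every record formed by $w$ and at most $k$ of its observations is
consistent. Thus $k$-consistency is the strongest necessary condition that
examines only $k$ observations at a time.

Suppose that $\D$ is consistent and contains a surrogate observation at
$\widehat x$ with value at most $\varepsilon$. The conditional envelope is
\[
\Env(\D,\widehat x):=
\sup\{f(\widehat x):(f,h)\text{ is admissible and fits }\D\}\le E .
\]
It is the best available bound on $F(\widehat x)-\ell$. If $(w,0,0)$ is a target
observation, then $\ell=F^\star$ and it is the exact worst-case target loss.

\subsection{Extreme interpolants}

Quadratics with Hessian $\mu I$ and $LI$ will be called \emph{lower} and
\emph{upper} quadratics. Write finite families of them as
\[
q_i(x)=\frac L2\|x\|^2-\frac M2\|x-y_i\|^2+a_i,\qquad
Q_j(x)=\frac\mu2\|x\|^2+\frac M2\|x-z_j\|^2+b_j .
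\]
For a probability vector $\alpha$, define $q_\alpha$ by the first formula with
$y_\alpha=\sum\alpha_iy_i$ and $a_\alpha=\sum\alpha_ia_i$. Define $Q_\omega$ in
the same way for a probability vector $\omega$, and put
\begin{equation}\label{eq:extreme}
\lf:=\max_\alpha q_\alpha,\qquad \uh:=\min_\omega Q_\omega .
\end{equation}

\begin{lemma}[Extreme interpolants]\label{lem:extreme}
The function $\lf$ is the least member of $\F$ above all the $q_i$. The
function $\uh$ is the greatest member of $\F$ below all the $Q_j$.
\end{lemma}

\begin{proof}
The function $\uh-\frac\mu2\|\cdot\|^2$ is a Moreau envelope of the polyhedral
convex function $z\mapsto\min\{b_\omega:z_\omega=z\}$. It is convex and
$M$-smooth, so $\uh\in\F$. If $h\in\F$ lies below all the $Q_j$, then
$G=h-\frac\mu2\|\cdot\|^2$ is convex, and
\[
G(x)\le\sum_j\omega_jG(x-z_\omega+z_j)\le\frac M2\|x-z_\omega\|^2+b_\omega .
\]
Hence $h\le\uh$. The order-reversing involution
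$f\mapsto\frac{L+\mu}2\|\cdot\|^2-f$ of $\F$ gives the other assertion.
\end{proof}

Let $J^-$ and $J^+$ be the lower and upper quadratics with jet $J$. A member of
$\F$ has jet $J$ exactly when it lies between them. For $J=(x,g,\phi)$ and
$K=(x',g',\phi')$, define the \emph{slack}
\[
\Sigma(J,K):=\min(K^+-J^-)
=\phi'-\phi-\ip g{x'-x}-\frac\mu2\|x'-x\|^2
-\frac{\|g'-g-\mu(x'-x)\|^2}{2M}.
\]
Since $K^+\in\F$, Lemma~\ref{lem:extreme} recovers the theorem of \cite{THG}:
finitely many jets belong to one member of $\F$ if and only if all their slacks
are nonnegative. For jets $J,K$ of a univariate $f\in\F$ at points $t<t'$,
integration gives
\begin{equation}\label{eq:slack}
\Sigma(J,K)=\frac1M\iint_{t<\xi<\xi'<t'}
\bigl(f''(\xi)-\mu\bigr)\bigl(L-f''(\xi')\bigr)\,d\xi\,d\xi'.
\end{equation}
The formula for $\Sigma(K,J)$ exchanges $\xi$ and $\xi'$ in the integrand.

To a record we attach $q_0=\frac\mu2\|\cdot-w\|^2$ and the lower quadratics of
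its target observations, together with $Q_0=\frac L2\|\cdot\|^2$ and the upper
quadratics of its surrogate observations. By Lemma~\ref{lem:extreme}, the
existence of a fitting pair is decided by inequalities between two quadratics,
each involving at most two observations. If some pair fits $\D$, then so does
the \emph{extreme pair} $(\lf,\uh)$. It is safe at every point at which some
fitting pair is safe. Hence $\delta(\D):=\delta(\lf,\uh)$ is the least
discrepancy of a fitting pair, and $\D$ is consistent exactly when
$\delta(\D)\le d$.

\begin{lemma}[Stability]\label{lem:stable}
Let $(f_1,h_1)$ and $(f_2,h_2)$ be pairs, with $\|\nabla f_2\|\le G$ on $\B$.
Suppose that $h_1(x)\le\varepsilon$, $f_1(x)\le f_2(x)+\eta$ and
$h_2(x)\le h_1(x)+\eta$, where $\eta\ge0$. Then
\[
f_1(x)-(h_1(x)-c)_+\le\delta(f_2,h_2)+(2+GR/\varepsilon)\eta .
\]
\end{lemma}

\begin{proof}
Put $x'=\varepsilon x/(\varepsilon+\eta)$. Convexity gives
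$h_2(x')\le\min\{\varepsilon,h_1(x)+\eta\}$, so
$f_2(x')\le\delta(f_2,h_2)+(h_1(x)-c)_++\eta$. Both points lie in $\B$, and
$\|x-x'\|\le R\eta/\varepsilon$.
\end{proof}

\subsection{The strict-improvement threshold}

For $\rho c\le d<c$, put $r=\sqrt{2c/L}$ and $R_d=\sqrt{2d/\mu}$, and consider
the polygon
\[
\Pi_d:=\Bigl\{(a,z):\ r\le a\le\sqrt{2c/\mu},\quad
\sqrt{2d/L}\le z\le R_d,\quad a-z\le R_d-r\Bigr\}.
\]
It contains $(r,r)$. On $\Pi_d$ define
\[
\beta:=La-\sqrt{M(La^2-2c)},\qquad
\chi:=\mu z+\sqrt{M(2d-\mu z^2)},\qquad
H:=\frac2M(\beta-\chi)_+ ,
\]
and set
\begin{equation}\label{eq:pcrit}
\pc(d):=\min_{\Pi_d}\Bigl\{\beta H+\frac\mu2H^2\Bigr\}.
\end{equation}
Since $\chi$ decreases in $z$ on $\Pi_d$, eliminating $z$ gives the formula of
\cite[Section~5]{BAS}. We put $\pc(d):=0$ for $d\ge c$.

The function $\pc$ is lower semicontinuous on $[\rho c,c)$, by compactness. It
is nonincreasing: when $d$ increases to $d'$, multiplying $z$ by $\sqrt{d'/d}$
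maps $\Pi_d$ into $\Pi_{d'}$ and increases $\chi$. It tends to $0$ as
$d\uparrow c$, because at $(r,r)$ we have $\chi\to Lr=\beta$.

We use the following results \cite[Theorem~3.1 and Corollary~5.1]{BAS}. Every
pair satisfies $\delta(f,h)-\min f\ge\rho c$. Moreover, if $\min f=0$,
$\delta(f,h)\le d<c$ and $p<\pc(d)$, then
\begin{equation}\label{eq:strict}
f<d+p\qquad\text{on }\{h\le\varepsilon\}.
\end{equation}
The assumption $\min f=0$ can be dropped. Indeed, subtract $\min f$ from both
$f$ and $d$, and use the monotonicity of $\pc$.

\section{Four-point conditions up to the threshold}\label{sec:four}

A violation of \eqref{eq:comparison} by the extreme pair may involve many
weights in \eqref{eq:extreme}. We remove weights by moving them together with
the point. Such a motion could leave the selected set, and \eqref{eq:strict} is
what prevents this.

\begin{proposition}[Two weights on each side]\label{prop:sparse}
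Assume $p\le\pc(d)$. Take finite families of lower and upper quadratics with
$q_0=\frac\mu2\|\cdot-w\|^2$, $Q_0=\frac L2\|\cdot\|^2$ and
$Q_j\ge\frac\mu2\|\cdot\|^2$ for all $j$. Then $(\lf,\uh)$ is admissible if and
only if $(q_\alpha,Q_\omega)$ is safe everywhere for all $\alpha$ and $\omega$
with at most two nonzero entries each.
\end{proposition}

\begin{proof}
Necessity follows from $q_\alpha\le\lf$ and $Q_\omega\ge\uh$. For sufficiency,
first assume $p<\pc(d)$, and suppose that $\delta(\lf,\uh)>d$. By lower
semicontinuity, choose $d'$ with
\[
d<d'<\min\{c,\delta(\lf,\uh)\},\qquad p<\pc(d').
\]

For $t\ge0$, subtract $t$ from each $q_i$ with $i\ne0$, and add $t$ to each
$Q_j$ with $j\ne0$. The mixtures become
\[
q^t_\alpha=q_\alpha-t(1-\alpha_0),\qquad Q^t_\omega=Q_\omega+t(1-\omega_0),
\]
and \eqref{eq:extreme} yields a pair $(f_t,h_t)$. These functions are
$1$-Lipschitz in $t$, and their gradients on $\B$ are bounded uniformly in $t$.
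By Lemma~\ref{lem:stable}, $\delta(f_t,h_t)$ is continuous in $t$. On $\B$ we
have $q_\alpha-q_0=O(1-\alpha_0)$ and $Q_\omega-Q_0=O(1-\omega_0)$. Hence, for
large $t$, the pair agrees on $\B$ with $(q_0,Q_0)$, which is admissible by
hypothesis. We may therefore fix $t$ with $\delta(f_t,h_t)=d'$.

Consequently there are triples $(x,\alpha,\omega)$ such that
\begin{equation}\label{eq:contact}
Q^t_\omega(x)\le\varepsilon,\qquad
q^t_\alpha(x)\ge d'+\bigl(Q^t_\omega(x)-c\bigr)_+ .
\end{equation}
No such triple has $Q^t_\omega(x)=\varepsilon$. Otherwise $h_t(x)\le\varepsilon$
and $f_t(x)\ge d'+p$, contrary to \eqref{eq:strict} with budget $d'$. Choose a
triple with the least total number of nonzero weights.

Suppose that $\omega$ has at least three nonzero entries. Let $\omega'$ range
over the face of the simplex determined by the support of $\omega$, and put
\[
x'=x+z_{\omega'}-z_\omega .
\]
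Since $x'-z_{\omega'}$ is constant, both $q^t_\alpha(x')$ and
$Q^t_{\omega'}(x')$ equal $\frac\mu2\|x'\|^2$ plus an affine function of
$\omega'$. Their difference is therefore affine. The face has dimension at
least two, so this difference is constant on some line through $\omega$ in the
affine hull of the face. The function $Q^t_{\omega'}(x')$ is convex on that
line, and hence nondecreasing in at least one direction from $\omega$.

Move in that direction. The two values increase by the same amount, so the
second inequality in \eqref{eq:contact} persists. The first persists too,
because $Q^t_{\omega'}(x')$ cannot reach $\varepsilon$. On reaching the boundary
of the face we obtain a triple with fewer nonzero weights, a contradiction.

The same argument applies to $\alpha$, with $x'=x+y_{\alpha'}-y_\alpha$. In this
case both values equal $\frac L2\|x'\|^2$ plus an affine function of $\alpha'$.
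Thus $\alpha$ and $\omega$ have at most two nonzero entries each. Since
$q_\alpha\ge q^t_\alpha$, $Q_\omega\le Q^t_\omega$ and $d'>d$, the functions
$(q_\alpha,Q_\omega)$ are not safe at $x$. This contradicts the hypothesis.

If $p=\pc(d)$, apply the case just proved with each tolerance
$\varepsilon'\in(c,\varepsilon)$. The comparison holds on $\{\uh<\varepsilon\}$,
and hence on its closure $\{\uh\le\varepsilon\}$.
\end{proof}

\begin{theorem}[Four-point interpolation]\label{thm:four}
If $p\le\pc(d)$, then every $4$-consistent record, in any dimension, is
consistent.
\end{theorem}

\begin{proof}
The record is $2$-consistent, so some pair fits it. In particular
$Q_j\ge\frac\mu2\|\cdot\|^2$ for all $j$. Let $\alpha$ and $\omega$ have at most
two nonzero entries each. Some admissible pair $(f,h)$ fits the at most four
observations involved. Lemma~\ref{lem:extreme} gives $q_\alpha\le f$ and
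$Q_\omega\ge h$, so $(q_\alpha,Q_\omega)$ is safe everywhere. Now apply
Proposition~\ref{prop:sparse}.
\end{proof}

Above the feasibility barrier, the number four cannot be lowered.

\begin{proposition}[Three points are insufficient]\label{prop:three}
If $\rho c<d<c$, there is an inconsistent $3$-consistent record on $\R$.
\end{proposition}

\begin{proof}
Choose $\lambda\in(\mu c/d,L)$ and put $a=\sqrt{2c/\lambda}$. Choose $w<0$ so
close to $0$ that $\lambda'=2d/(a-w)^2$ lies in $(\mu,\lambda)$. The functions
$f_0(t)=\frac{\lambda'}2(t-w)^2$ and $h_0(t)=\frac\lambda2t^2$ satisfy
\[
0<f_0'(a)<h_0'(a),\qquad f_0(t)<d+(h_0(t)-c)_+\quad(t\ne a).
\]
Put $\vartheta=f_0'(a)/(2h_0'(a))$ and $\Delta=M\tau^2/2$, with $\tau>0$ small.
As target and surrogate observations, take the jets at $a\pm\tau$ of
\[
d+\vartheta\Delta+f_0'(a)(t-a)+\frac L2(t-a)^2
\quad\text{and}\quad
c+h_0'(a)(t-a)+\frac\mu2(t-a)^2 .
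\]
By convexity of the difference, two observations of the same kind force the
function to equal the corresponding quadratic between them. Every fitting pair
thus has $h(a)=c$ and $f(a)>d$, so the record is inconsistent.

Delete one observation, and let $J$ be the remaining observation of the same
kind. By \eqref{eq:slack}, jets close to those of $f_0$ and $h_0$ at $a$ have
positive slacks with the jets at the respective minimizers. For small $\tau$,
some pair therefore fits the three observations. This remains true if we also
prescribe the jet at $a$ of $J^-$ in the target case, or of $J^+$ in the
surrogate case. Hence $(\lf(a),\uh(a))$ equals $(d+\vartheta\Delta-\Delta,c)$ or
$(d+\vartheta\Delta,c+\Delta)$. In both cases
\[
\lf(a)-d\le\vartheta\bigl(\uh(a)-c\bigr)\le\uh(a)-c .
\]
As $\tau\to0$, the functions \eqref{eq:extreme} converge locally uniformly, and
by convexity so do their derivatives. The limits lie below $f_0$ and above
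$h_0$, respectively, and share their jets at $a$. So
$\vartheta\uh'\le\lf'\le\uh'$ on a fixed open interval around $a$, for all small
$\tau$. In that interval, $\lf-d\le\vartheta(\uh-c)$ to the left of $a$ and
$\lf-d\le\uh-c$ to the right. On the rest of $\B$, safety for small $\tau$
follows from the strict inequality for $(f_0,h_0)$.
\end{proof}

For the conditional envelope, we use Proposition~\ref{prop:sparse} as a
membership test in a convex program.

\begin{theorem}[Polynomial-time certification]\label{thm:poly}
Fix rational parameters with $p\le\pc(d)$. Consistency of a rational record is
decidable in polynomial time. For a consistent rational record,
$\Env(\D,\widehat x)$ can be computed within $\eta\in(0,1)$ in time polynomial
in the input length and $\log(1/\eta)$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:sparse} involves polynomially many choices of supports.
For each choice, $q_\alpha(x)$ and $Q_\omega(x)$ depend on $x$ only through
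$\|x\|$ and its inner products with at most four vectors $y_i,z_j$. We may thus
restrict $x$ to a rational subspace of dimension at most five. Failure of
safety is then an existential sentence with a bounded number of quadratic
inequalities in at most seven real variables. Such sentences are decidable in
polynomial time \cite{Renegar}. Together with the pairwise test for the
existence of a fitting pair, this decides consistency.

Now let $\D$ be consistent. In the definition of $\Env$ we may take $h=\uh$.
The set $\mathcal C$ of all $f$ such that $(f,\uh)$ is admissible and fits $\D$
is convex. Hence so is
\[
\mathcal K:=\{(y,t):q^{y,t}\le f\text{ for some }f\in\mathcal C\},\qquad
q^{y,t}(x):=q_0(x)+\ip y{x-w}+t .
\]
By Lemma~\ref{lem:extreme}, $(y,t)\in\mathcal K$ if and only if two conditions
hold: $q^{y,t}\le J^+$ for each target observation $J$, and the extreme pair
stays admissible when $q^{y,t}$ is added to the lower quadratics. Thus
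$\mathcal K$ is closed, and membership is decidable in polynomial time as
above.

For $f\in\mathcal C$, the function $G=f-q_0$ is nonnegative, convex and
$M$-smooth, with $G(0)\le d$. Hence $\|\nabla G(0)\|\le\sqrt{2Md}$. Let $X$
consist of $\B$ and the observation points. We can therefore compute an integer
$T\ge1$ of polynomial length that bounds
\[
1/M,\quad\|x-w\|,\quad G(x),\quad\|\nabla G(x)\|,\quad\|\nabla G(x)\|/M
\qquad(x\in X,\ f\in\mathcal C).
\]
The lower quadratic tangent to $f$ at $\widehat x$ has $\|y\|\le T$ and
$|t|\le2T^2$. So $\Env(\D,\widehat x)$ is the maximum of the affine function
$(y,t)\mapsto q^{y,t}(\widehat x)$ over the set $\mathcal K'$ of points of
$\mathcal K$ with norm at most $6T^2$.

It remains to find a ball inside $\mathcal K'$. Take $f=\lf$, and let $J$ be its
jet at $x\in X$. Since $J^+\ge q_0$,
\[
J^+-q_0\ge\frac M2\|\cdot-z\|^2,\qquad
z=x-\nabla G(x)/M,\qquad \|z-w\|\le2T .
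\]
Thus $q^{y,t}\le J^+$ whenever $\|y\|\le1$ and $t\le-3T$. Adding such a quadratic
respects the observations and leaves $\lf$ unchanged on $\B$. Hence
$\mathcal K'$ contains the unit ball centred at $(0,-4T)$. Finally, the maximum
of a rational linear function over a convex body, given by a membership oracle
and by inner and outer balls, can be approximated in oracle-polynomial time
\cite[Section~4.3]{GLS}.
\end{proof}

\section{Contact geometry beyond the threshold}\label{sec:contact}

Assume throughout this section that $p>\pc(d)$. We first construct an
admissible pair for which $f$ reaches $E$ at the boundary of the selected set,
with slope $\nu>1$ times that of $h$. Near this point the comparison behaves
like the inequality $f-E\le\nu(h-\varepsilon)$. We then show that this
inequality encodes the angle between two cones.

\begin{lemma}[Contact at the selection boundary]\label{lem:base}
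There is an admissible pair $(f_0,h_0)$ on $\R$, with $f_0$ minimized at some
$w_0\in[-R,R]$, such that for $t\ge t_0$
\begin{equation}\label{eq:tail}
h_0(t)=\varepsilon+\sigma(t-b)+\frac\lambda2(t-b)^2\ge c,\qquad
f_0(t)-E=\nu\bigl(h_0(t)-\varepsilon\bigr).
\end{equation}
Here $\max\{0,w_0\}<t_0<b$, $\sigma>0$ and $\mu<\lambda<\nu\lambda<L$. For
rational parameters, $w_0$, $f_0(w_0)$, $b$, $\sigma$ and $\nu$ can be taken
rational.
\end{lemma}

\begin{proof}
If $d\ge c$, choose a rational $d_1\in(\rho c,c)$ with $\pc(d_1)<p$, construct
the pair for $d_1$, and add $d-d_1$ to $f_0$. We may thus assume $d<c$.

There is a point of $\Pi_d$ at which
\begin{equation}\label{eq:choice}
\chi<\beta,\qquad \beta H+\frac\mu2H^2<p .
\end{equation}
Indeed, start from a minimizer in \eqref{eq:pcrit}. If $\chi\ge\beta$ there,
increase $z$ until $\beta-\chi$ is small and positive. This is possible because
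$\chi=\sqrt{2\mu d}<\sqrt{2\mu c}\le\beta$ at $z=R_d$. We can also arrange that
$w_0:=a-z$ is rational. For $d>\rho c$, the polygon has interior and
\eqref{eq:choice} is an open condition. For $d=\rho c$, the polygon is
$\{(r,r)\}$ and $w_0=0$. In both cases $|w_0|\le R_d-r$.

Begin with the extremizers of \cite{BAS}:
\begin{align*}
h_0(t)&=\frac L2t^2-\frac M2(t-a+e)_+^2,
& e&=\sqrt{(La^2-2c)/M}\in[0,a],\\
f_0(t)&=\frac\mu2(t-w_0)^2+\frac M2(t-a+e')_+^2,
& e'&=\sqrt{(2d-\mu z^2)/M}\in[0,z].
\end{align*}
They form a pair, with $h_0(a)=c$, $h_0'(a)=\beta$, $f_0(a)=d$ and
$f_0'(a)=\chi$. We have $f_0\le d$ on $[w_0-R_d,a]\supset[-r,a]$. In particular
$|f_0'(-r)|\le\sqrt{2Ld}\le Lr$, so for $t\le-r$
\[
f_0(t)\le d+Lr|t+r|+\frac L2(t+r)^2=d+h_0(t)-c .
\]
For $\xi\ge0$,
\begin{equation}\label{eq:band}
f_0(a+\xi)-d-\bigl(h_0(a+\xi)-c\bigr)=\frac M2\,\xi(\xi-H).
\end{equation}
The pair is therefore safe on $(-\infty,a+H]$. Also $h_0(a+H)<\varepsilon$, by
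\eqref{eq:choice}.

Consider the continuous function
\[
t\longmapsto f_0(t)+\frac{f_0'(t)}{h_0'(t)}\bigl(\varepsilon-h_0(t)\bigr)
\qquad(a\le t\le a+H).
\]
At $a$ it equals $d+p\chi/\beta<E$. At $a+H$ it exceeds $E$, since
$f_0=d+h_0-c$ and $f_0'>h_0'$ there. So it equals $E$ at some $t_0=a+\xi$ with
$0<\xi<H$. Put
\[
\nu:=\frac{E-f_0(t_0)}{\varepsilon-h_0(t_0)}
=\frac{f_0'(t_0)}{h_0'(t_0)}=\frac{\chi+L\xi}{\beta+\mu\xi}.
\]
The first expression exceeds $1$ by \eqref{eq:band}, and the last is less than
$L/\mu$. Choose $\lambda\in(\mu,L/\nu)$. Beyond $t_0$, replace $h_0$ and $f_0$ by
their $C^1$ continuations with curvatures $\lambda$ and $\nu\lambda$. This gives
\eqref{eq:tail}. Since $\nu>1$, \eqref{eq:tail} implies safety for $t\ge t_0$.

To obtain rational constants, fix $t_0'\in(t_0,b)$. On $[t_0,t_0']$ the
inequalities $h_0>c$, $f_0<d+h_0-c$ and $\mu<f_0'',h_0''<L$ are strict. Replace
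$b,\sigma,\nu$ in \eqref{eq:tail} by nearby rationals, and pass from the old
quadratics to the new ones with a fixed smooth cutoff on $[t_0,t_0']$. The change
is arbitrarily small in $C^2$ on that interval, so the inequalities persist.
Rename $t_0'$ as $t_0$.
\end{proof}

Fix such a pair, and write points of $\R^n$ as $(t,y)\in\R\times\R^{n-1}$. For
finite nonempty sets $U,V\subset\R^{n-1}$, let $\D(U,V)$ be the record with
$w=(w_0,0)$ and the following observations:
\begin{align*}
\text{target:}&\quad \bigl(w,\ 0,\ f_0(w_0)\bigr)\quad\text{and}\quad
\bigl((b,u),\ (\nu\sigma,Lu),\ E+\tfrac L2\|u\|^2\bigr)\quad(u\in U),\\
\text{surrogate:}&\quad
\bigl((b,v),\ (\sigma,\mu v),\ \varepsilon+\tfrac\mu2\|v\|^2\bigr)\quad(v\in V).
\end{align*}
Put $\widehat x=(b,0)$ and
\[
\varphi_u(y):=\frac L2\|y\|^2-\frac M2\|y-u\|^2,\qquad
\psi_v(y):=\frac\mu2\|y\|^2+\frac M2\|y-v\|^2 .
\]
The concave quadratic $\varphi_u-\nu\psi_v$ is maximized at
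$y=M(u+\nu v)/(\nu L-\mu)$, with value
\begin{equation}\label{eq:Theta}
\Theta(u,v):=\frac{M}{2(\nu L-\mu)}
\Bigl[2\nu M\ip uv-(\nu-1)\bigl(L\|u\|^2+\nu\mu\|v\|^2\bigr)\Bigr].
\end{equation}
Define the critical cosine
\[
s:=\frac{(\nu-1)\sqrt{\mu L}}{M\sqrt\nu}
=\frac{\sqrt\nu-1/\sqrt\nu}{\sqrt{L/\mu}-\sqrt{\mu/L}}\in(0,1).
\]
The arithmetic--geometric mean and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:nonpos}
\Theta(u,v)\le0\quad\text{if}\quad\ip uv\le s\|u\|\|v\|
\quad\text{or}\quad 2\nu\|v\|\le(\nu-1)\|u\| .
\end{equation}

\begin{lemma}[Realization]\label{lem:realize}
There is a rational $\tau\in(0,R]$, independent of $n$, with the following
property. If all points of $U$ and $V$ have norm at most $\tau$, and
$\Theta\le0$ on $\conv U\times\conv V$, then $\D(U,V)$ is consistent.
\end{lemma}

\begin{proof}
The functions
\[
\varphi(y)=\frac L2\|y\|^2-\frac M2\dist(y,\conv U)^2,\qquad
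\psi(y)=\frac\mu2\|y\|^2+\frac M2\dist(y,\conv V)^2
\]
belong to $\F$, and the hypothesis on $\Theta$ says that $\varphi\le\nu\psi$.
Define four members of $\F$ by
\begin{align*}
f^{\rm in}(t,y)&=f_0(t)+\tfrac\mu2\|y\|^2,&
h^{\rm in}(t,y)&=h_0(t)+\tfrac L2\|y\|^2,\\
f^{\rm out}(t,y)&=f_0(t)+\varphi(y),&
h^{\rm out}(t,y)&=h_0(t)+\psi(y).
\end{align*}

The inner functions are safe everywhere. Where $h_0(t)\ge c$, this follows from
the admissibility of $(f_0,h_0)$. On the interval $\{h_0\le c\}$, the convex
function $f_0-\rho h_0$ is at most $d-\rho c$, because this holds at both
endpoints. There we get $f^{\rm in}\le d+\rho(h^{\rm in}-c)$, which implies
safety.

The outer functions are safe for $t\ge t_0$. Indeed, if
$h^{\rm out}\le\varepsilon$ at such a point, then
\[
f^{\rm out}\le E+\nu(h^{\rm out}-\varepsilon)\le d+h^{\rm out}-c .
\]

It suffices to find, for each point $x=(t,y)$ separately, a fitting pair that is
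safe at $x$; the extreme pair is then admissible. Every pair is safe when
$\|y\|>R$, so assume $\|y\|\le R$. Put $t_1=(t_0+b)/2$. Prescribe the jet of
$f^{\rm in}$ at $w$, the jet of $h^{\rm in}$ at $0$, and the remaining
observations, which are jets of the outer functions. At $x$, prescribe the jets
of the inner functions if $t\le t_1$, and those of the outer functions
otherwise.

Two jets of the same function have nonnegative slacks. For an inner and an
outer jet of the same objective, each slack is the sum of a $t$-part and a
$y$-part. The interval between their $t$-coordinates contains $[t_0,t_1]$ or
$[t_1,b]$. On these intervals $f_0''$ and $h_0''$ are constants in $(\mu,L)$. By
\eqref{eq:slack}, the $t$-part is at least a positive constant. On
$\{\|y\|\le R\}$, the values and gradients of $\varphi$ and $\psi$ are within
$C\tau$ of those of $\frac\mu2\|y\|^2$ and $\frac L2\|y\|^2$, respectively. The
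$y$-part is therefore at least $-C\tau$. For small $\tau$ all slacks are
nonnegative, and the required pair exists.
\end{proof}

\begin{lemma}[Obstruction]\label{lem:obstruct}
Let $0\in V$. Suppose that nonzero vectors $u\in\conv U$ and $v\in\conv V$
satisfy $\ip uv\ge(s+\gamma)\|u\|\|v\|$, where $\gamma\in(0,1)$. Then every pair
fitting $\D(U,V)$ satisfies
\[
\max\bigl\{\delta(f,h)-d,\ E-f(\widehat x)\bigr\}
\ge\gamma_0\,\gamma^2\min\{\|u\|^2,\|v\|^2,\gamma\}.
\]
\end{lemma}

\begin{proof}
Denote the left side by $\eta$, and write $x=(b+\xi,y)$. The target
observations indexed by $U$ share one upper quadratic, and the surrogate
observations share one lower quadratic. Hence the functions
\begin{align*}
W(x)&=E+\nu\sigma\xi+\tfrac L2(\xi^2+\|y\|^2)-f(x),\\
Z(x)&=h(x)-\varepsilon-\sigma\xi-\tfrac\mu2(\xi^2+\|y\|^2)
\end{align*}
are nonnegative. They are also convex and $M$-smooth. In particular
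$0\le W(\widehat x)\le\eta$. By convexity, $W\le\eta$ on
$\{b\}\times\conv(U\cup\{0\})$, and hence $\|\nabla W\|\le\sqrt{2M\eta}$ there.
Likewise $Z$ and $\nabla Z$ vanish on $\{b\}\times\conv V$.

Put $\varrho^2=\gamma_1\min\{\|u\|^2,\|v\|^2,\gamma\}$, where $\gamma_1\le\mu$ is
a small constant. Shrink $u$ and $v$ towards $0$ until
$L\|u\|^2=\nu\mu\|v\|^2=\varrho^2$. Then \eqref{eq:Theta} gives
$\Theta(u,v)\ge\gamma_2\gamma\varrho^2$. Smoothness at $(b,u)$ and $(b,v)$ gives
\begin{align*}
f(x)&\ge E+\nu\sigma\xi+\varphi_u(y)-\eta-\sqrt{2M\eta}\,\|x-(b,u)\|,\\
h(x)&\le\varepsilon+\sigma\xi+\tfrac L2\xi^2+\psi_v(y).
\end{align*}
Let $y$ maximize $\varphi_u-\nu\psi_v$, so that $\|y\|\le C\varrho$ and
$0\le\psi_v(y)\le C\varrho^2$. For small $\gamma_1$, there is
$\xi\in[-C\varrho^2,0]$ with $\sigma\xi+\frac L2\xi^2=-\psi_v(y)$. The resulting
point is selected, so $f(x)\le E+\eta$. Therefore
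\[
\gamma_2\gamma\varrho^2\le\Theta(u,v)
\le C\bigl(\eta+\varrho\sqrt\eta+\varrho^4\bigr).
\]
The constants $C$ and $\gamma_2$ do not depend on $\gamma_1$. Choose $\gamma_1$
with $C\gamma_1\le\gamma_2/2$. The last term is then absorbed by the left side,
and $\eta$ is at least a constant times $\gamma^2\varrho^2$.
\end{proof}

Both lower bounds use the same family of cones. Put
$\theta=(1-s)/(1+s)\in(0,1)$. For an $N\times N$ matrix $S$ with operator norm
$\|S\|\le1$, define
\[
u(x):=\frac\tau2(x,Sx),\qquad v(x):=\frac\tau2(x,-Sx)\qquad(x\in\R^N).
\]
We regard these as vectors of $\R^{n-1}$ for any $n\ge2N+1$. Write $u_i$ and
$v_i$ for the images of the $i$th coordinate vector; they have norm at most
$\tau$. For a probability vector $x$, we have
$\|u(x)\|^2=\|v(x)\|^2\ge\tau^2/(4N)$.

\begin{lemma}[Reflected cones]\label{lem:cones}
\leavevmode
\begin{enumerate}
\item[\rm(a)] Suppose that $\|Sx\|^2\ge\theta\|x\|^2$ for all $x\ge0$ supported
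in an index set $I$. Then $\ip uv\le s\|u\|\|v\|$ for all $u$ and $v$ in the
cones generated by $(u_i)_{i\in I}$ and $(v_i)_{i\in I}$, respectively.
\item[\rm(b)] If a probability vector $x$ satisfies
$\theta\|x\|^2-\|Sx\|^2\ge2\gamma>0$, then
$\ip{u(x)}{v(x)}\ge(s+\gamma)\|u(x)\|\|v(x)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u=u(x+y)$ and $v=v(x-y)$, expansion gives
\[
\ip uv-\frac s2\bigl(\|u\|^2+\|v\|^2\bigr)
=\frac{\tau^2(1+s)}4
\Bigl[\theta\|x\|^2-\|Sx\|^2+\theta\|Sy\|^2-\|y\|^2\Bigr].
\]
In (a), rescale nonzero $u$ and $v$ to equal length. They have the above form
with $x\ge0$ supported in $I$, so the right side is nonpositive. In (b), take
$y=0$ and use $\|u(x)\|^2\le\tau^2/2$.
\end{proof}

\section{How many observations must be tested together?}\label{sec:order}

Let $k^*(n)$ be the least $k$ such that every $k$-consistent record in $\R^n$ is
consistent. For $k\ge2$, put
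\[
\operatorname{err}_k:=\sup\bigl(\delta(\D)-d\bigr)_+ ,
\]
where $\D$ ranges over all $k$-consistent records, in all dimensions, whose
observation points lie in $2\B$. This is the largest excess budget that
$k$-point conditions can miss. For $p\le\pc(d)$, Theorem~\ref{thm:four} gives
$k^*(n)\le4$ and $\operatorname{err}_4=0$.

\begin{theorem}[Sharp order beyond the threshold]\label{thm:order}
If $p>\pc(d)$, then for all $n\ge3$ and $k\ge2$,
\[
\gamma_3\,n\le k^*(n)\le2n+2,\qquad
\frac{\gamma_3}k\le\operatorname{err}_k\le\frac Ck .
\]
\end{theorem}

\begin{proof}
For the lower bounds, let $S$ be the orthogonal projection of $\R^N$ onto
$\mathbf1^\perp$. Take $U=\{0,u_1,\dots,u_N\}$ and $V=\{0,v_1,\dots,v_N\}$. The
observation points of $\D(U,V)$ lie in $2\B$. If $x$ has at most
$k\le(1-\theta)N$ nonzero entries, then
\[
\|Sx\|^2=\|x\|^2-\frac{\ip{\mathbf1}x^2}N
\ge\Bigl(1-\frac kN\Bigr)\|x\|^2\ge\theta\|x\|^2 .
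\]
Any $k$ observations involve a set $I$ of at most $k$ indices. They belong to
the record built from $\{0\}\cup\{u_i:i\in I\}$ and $\{0\}\cup\{v_i:i\in I\}$.
That record is consistent by Lemma~\ref{lem:cones}(a), \eqref{eq:nonpos} and
Lemma~\ref{lem:realize}. Hence $\D(U,V)$ is $k$-consistent.

On the other hand, $u(\mathbf1/N)=v(\mathbf1/N)$, and this vector has squared
norm $\tau^2/(4N)$. Every fitting pair has $f(\widehat x)=E$, since $0\in U$.
Lemma~\ref{lem:obstruct} with $\gamma=1-s$ therefore gives
$\delta(f,h)\ge d+\gamma_4/N$. Taking $N=\lfloor(n-1)/2\rfloor$ shows that
$k^*(n)>(1-\theta)N$. Taking $N=\lceil k/(1-\theta)\rceil$ gives the lower bound
on $\operatorname{err}_k$.

For the upper bounds, let $\D$ be $k$-consistent. Fix $x$ with
$\uh(x)\le\varepsilon$, and weights with $\lf(x)=q_\alpha(x)$ and
$\uh(x)=Q_\omega(x)$. The vector $\alpha$ maximizes $a_\alpha$ among probability
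vectors with the same $y_\alpha$. Passing to a basic solution of this linear
program, we may assume that $\alpha$ has at most $n+1$ nonzero entries. The same
holds for $\omega$. If $k\ge2n+2$, some admissible pair fits the observations
involved, so $(\lf,\uh)$ is safe at $x$. Thus $k^*(n)\le2n+2$.

Now suppose that the observation points lie in $2\B$. An admissible pair has
$0\le f(0)\le d$, hence $\|\nabla f(0)\|\le\sqrt{2Ld}$. Each observation comes
from such a pair, and $\frac\mu2\|w\|^2\le d$. All the vectors $y_i$ and $z_j$
therefore have norm at most $C$. Let $\alpha'$ be the empirical distribution of
$\lfloor k/2\rfloor$ independent samples from $\alpha$. Then
\[
\mathbb E\,q_{\alpha'}(x)
=q_\alpha(x)-\frac M{2\lfloor k/2\rfloor}\sum_i\alpha_i\|y_i-y_\alpha\|^2
\ge\lf(x)-\frac Ck .
\]
Sample $\omega$ in the same way. We obtain weights $\alpha',\omega'$ involving at
most $k$ observations, with $q_{\alpha'}(x)\ge\lf(x)-C/k$ and
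$Q_{\omega'}(x)\le\uh(x)+C/k$. An admissible pair fitting those observations has
$f\ge q_{\alpha'}$ and $h\le Q_{\omega'}$. Lemma~\ref{lem:stable} now gives
$\lf(x)-(\uh(x)-c)_+\le d+C/k$.
\end{proof}

\section{Hardness of the conditional envelope}\label{sec:hard}

Theorem~\ref{thm:order} concerns tests of one particular form. The next result
applies to all algorithms, and to records that are known to be consistent.

\begin{theorem}[NP-hardness beyond the threshold]\label{thm:hard}
Fix rational parameters with $p>\pc(d)$. Given a consistent rational record
$\D$ in $\R^n$, with $n$ part of the input, and an observed selected point
$\widehat x$, it is NP-hard to distinguish
\[
\Env(\D,\widehat x)\le d+p-\gamma_5n^{-9}
\qquad\text{from}\qquad
\Env(\D,\widehat x)=d+p .
\]
Deciding whether a rational record is consistent is coNP-hard. Both statements
hold even for records that reveal the minimizers and minimum values of both
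objectives.
\end{theorem}

\begin{proof}
Take a graph on $N$ vertices, with adjacency matrix $A$ and independence number
$\iota$, and an integer $1\le k<N$. Deciding whether $\iota>k$ is NP-hard. By the
Motzkin--Straus theorem \cite{MS}, the minimum of $x^\top(I+A)x$ over
probability vectors is $1/\iota$. Put
\[
T=\bigl(k+\tfrac12\bigr)(I+A)-\mathbf1\mathbf1^\top,\qquad
\zeta=\frac{\min\{\theta,1-\theta\}}{2N^2}.
\]
The minimum of $x^\top Tx$ over probability vectors is at least $1/(2N)$ if
$\iota\le k$, and at most $-1/(2N)$ if $\iota>k$. Since $\|T\|\le N^2$, the
spectrum of $\theta I+\zeta T$ lies in the fixed interval
$[\theta/2,(1+\theta)/2]$. The number $\theta$ is a fixed algebraic number. By
truncating the binomial series for the square root and rounding, we compute in
polynomial time a rational matrix $S$ with
\[
\|S^\top S-\theta I-\zeta T\|\le\frac\zeta{4N}.
\]
In particular $\|S\|\le1$. Take $n=2N+1$ and
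\[
\kappa=\frac{\nu-1}{4\nu N},\qquad
U=\{u_1,\dots,u_N\},\qquad V=\{0,\kappa v_1,\dots,\kappa v_N\}.
\]
Let $\D=\D(U,V)$ and $\D^+=\D(U\cup\{0\},V)$. Both records are rational, reveal
both minimizers and minimum values, and contain the value
$h(\widehat x)=\varepsilon$.

The record $\D$ is consistent for every graph. Indeed, $u\in\conv U$ and
$v\in\conv V$ satisfy $\|u\|\ge\tau/(2N)$ and $\|v\|\le\kappa\tau$. Thus
$2\nu\|v\|\le(\nu-1)\|u\|$, and \eqref{eq:nonpos} and Lemma~\ref{lem:realize}
apply.

If $\iota\le k$, then $\|Sx\|^2\ge\theta\|x\|^2$ for all probability vectors, and
hence for all $x\ge0$. By Lemma~\ref{lem:cones}(a), \eqref{eq:nonpos} and
Lemma~\ref{lem:realize}, $\D^+$ is consistent. An admissible pair fitting $\D^+$
also fits $\D$ and has $f(\widehat x)=E$. Hence $\Env(\D,\widehat x)=d+p$.

If $\iota>k$, some probability vector $x$ satisfies
$\theta\|x\|^2-\|Sx\|^2\ge\zeta/(4N)$. By Lemma~\ref{lem:cones}(b), the vectors
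$u=u(x)$ and $v=\kappa v(x)$ satisfy the hypothesis of
Lemma~\ref{lem:obstruct} with $\gamma=\zeta/(8N)$. Each of $\gamma$, $\|u\|^2$
and $\|v\|^2$ is at least a constant times $N^{-3}$. Every admissible pair
fitting $\D$ therefore has $f(\widehat x)\le E-\gamma_5n^{-9}$. In particular,
$\D^+$ is inconsistent. This proves both statements.
\end{proof}

\begin{remark}[A numerical example]
For $(\mu,L,c,d)=(1,4,1,\frac14)$, the polygon $\Pi_d$ is the single point
$(r,r)$, with $r=1/\sqrt2$. There $\beta=4r$, $\chi=r$ and $H=2r$, so $\pc=5$.
Four-point conditions are thus exact for $1<\varepsilon\le6$. For
$\varepsilon=53/8$, the construction in Lemma~\ref{lem:base} gives $t_0=5r/2$ and
$\nu=14/11$ before rounding. The corresponding critical cosine is
$s=2/\sqrt{154}$.
\end{remark}

\begin{remark}[The role of localization]\label{rem:global}
Suppose that $f\le d+(h-c)_+$ is imposed on all of $\R^n$. The weight reduction
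in Proposition~\ref{prop:sparse} then applies directly to any violating triple,
since there is no selected set to leave. Four-point conditions are exact for
every $d$ in that model. The lower bounds are therefore caused by restricting
the comparison to the selected set.
\end{remark}

\section{Discussion and conclusion}

The threshold $\pc$ was obtained in \cite{BAS} from a one-dimensional extremal
problem without observations. It also decides whether observations in
arbitrary dimension can be exploited optimally and efficiently. Below it, the
comparison cannot be tight on the boundary of the selected set, and every
inconsistency is visible in four observations. Above it, the comparison can be
tight there with a slope ratio greater than one. Consistency then depends on the
angle between two cones generated by the data. Unless $\mathrm P=\mathrm{NP}$,
the range of parameters in Theorem~\ref{thm:poly} cannot be enlarged within our
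model.

We have not classified the cases $c=0$ and $c\ge\varepsilon$. The positive
results use the known surrogate minimizer and the quadratic minorant, and the
polynomial algorithm is not designed for practical speed. The lower bounds use
observations close to the selected set but not confined to it, and the gap in
Theorem~\ref{thm:hard} decreases polynomially with the dimension. Finally, the
budget is treated as certified throughout; the cost of certifying it is a
different question.

\end{document}
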